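\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\res}{\mathbf{r}}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Controlling the Spectral Bias of Deep Networks at Near-Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

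\begin{abstract}
Preconditioning changes the order in which a wide network learns the eigen-directions of its Neural Tangent Kernel (NTK). Geifman, Barzilai, Basri and Galun proved this for networks of unspecified large width. We determine the width. For any fixed depth, smooth activation and bounded data, width $\tilde O\big((1+R^2)\,n/\lambda\big)$ keeps preconditioned gradient descent close to its linear dynamics for all time, on training and test points. Here $n$ is the sample size, $\lambda$ is the least eigenvalue of the NTK matrix, and $R$ is the kernel norm of the initial residual. This threshold is optimal up to logarithmic factors. The proof rests on a new two-sided spectral approximation of the deep NTK at width $\tilde O(n/\lambda)$, for which entrywise estimates need width $(n/\lambda)^2$. We also obtain the optimal convergence rate for Modified Spectrum Kernels, without assuming bounded eigenfunctions.
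\end{abstract}

\section{Introduction}

A very wide network trained by gradient descent (GD) behaves like a kernel method \cite{jacot,lee}. Its residual contracts along each eigenvector of the NTK matrix $K$ at a speed set by the eigenvalue, so directions with small eigenvalues are learned slowly. Geifman et al.\ \cite{geifman} proposed to correct this bias by multiplying the residual by a matrix $S\succ0$ before back-propagation. Their main theorem says that this preconditioned gradient descent (PGD) follows the linear dynamics of $KS$ once the width exceeds a threshold, which they do not estimate.

The threshold matters, because $S$ amplifies finite-width errors along with the small eigenvalues. At width $m$, each entry of the empirical NTK has an error of order $m^{-1/2}$. Adding up these errors resolves an eigenvalue $\lambda$ only when $m\gtrsim(n/\lambda)^2$. With one hidden layer, the kernel is a sum of independent matrices and matrix concentration removes the square. In a deep network the layers are dependent, and the recent quantitative theory of Zhou et al.\ \cite{zhou26} uses entrywise bounds for this reason. We therefore ask:
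\begin{center}
\emph{How wide must a deep network be for its spectral bias to be controllable?}
\end{center}

Our results are as follows.
\begin{enumerate}
\item We show that Modified Spectrum Kernels are approximated at the optimal rate $n^{-1/2}$, with no bound on the eigenfunctions (Section \ref{sec:msk}).
\item We prove that PGD follows its linear dynamics at width $\tilde O((1+R^2)n/\lambda)$. The result covers all stable step sizes and, over a finite horizon, singular $K$. Its main ingredient is a spectral approximation theorem for the deep NTK (Section \ref{sec:pgd}).
\item We control test predictions uniformly in time. For targets of bounded RKHS norm, width nearly linear in $n/\lambda$ suffices to reach the kernel interpolant up to a small error. To our knowledge this is new for deep networks even without preconditioning (Section \ref{sec:conv}).
\item We prove a matching lower bound on the width (Section \ref{sec:lower}).
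\end{enumerate}

\section{Preliminaries and Background}\label{sec:prelim}

We write $\norm{\cdot}$ for Euclidean and operator norms. The network has $L$ hidden layers of width $m$ and scalar output $f(\x,\w)=\f^{(L+1)}$, where $\g^{(0)}=\x\in\Real^d$ and
\[
\f^{(l)}=\big(\sigma_l\bar W^{(l)}+\alpha_lW^{(l)}\big)\g^{(l-1)}+\tau_l\bar b^{(l)}+\beta_lb^{(l)},
\qquad \g^{(l)}=\rho(\f^{(l)})/\sqrt m .
\]
The barred arrays are the initialization and have independent $\mathcal N(0,1)$ entries. The trainable vector $\w=(W^{(l)},b^{(l)})_{l\le L+1}$ is the displacement from initialization, so $\w_0=0$. The NTK parametrization is $\alpha_l=\sigma_l$, $\beta_l=\tau_l$. The parametrization of \cite{geifman}, with learning rate $\eta/m$, corresponds to learning rate $\eta$ with $\alpha_l=1$ for $l\ge2$ and $\alpha_1=\beta_l=m^{-1/2}$ for all $l$.

We assume that a constant $B$ bounds the input norms, the nonnegative coefficients $\sigma_l,\alpha_l,\tau_l,\beta_l$, and $|\rho(0)|$, $\norm{\rho'}_\infty$ and $\mathrm{Lip}(\rho')$. We also assume one of the following.
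\begin{itemize}
\item \emph{Smooth case:} $\rho\in C^5$ and $\norm{\rho^{(j)}}_\infty\le B$ for $1\le j\le5$. Examples are tanh, erf, softplus, GELU, SiLU and sine.
\item \emph{General case:} $\tau_l\ge1/B$ for $l\le L$. This contains the setting of \cite{geifman}.
\end{itemize}
Constants $C,c>0$ depend only on $B$ and $L$ and may change between occurrences. They do not depend on $d$.

The NTK is $k=k^{(L+1)}$, given by the usual recursion \cite{jacot}. Set $s^{(1)}(\x,\z)=\sigma_1^2\x^T\z+\tau_1^2$ and $k^{(1)}(\x,\z)=\alpha_1^2\x^T\z+\beta_1^2$. For a centered Gaussian process $u$ with covariance $s^{(l-1)}$, set
\begin{equation}\label{eq:ntk}
\begin{aligned}
s^{(l)}(\x,\z)&=\sigma_l^2\,\E[\rho(u_\x)\rho(u_\z)]+\tau_l^2,\\
k^{(l)}(\x,\z)&=\sigma_l^2\,k^{(l-1)}(\x,\z)\,\E[\rho'(u_\x)\rho'(u_\z)]+\alpha_l^2\,\E[\rho(u_\x)\rho(u_\z)]+\beta_l^2 .
\end{aligned}
\end{equation}
Fix inputs $X=(\x_1,\dots,\x_n)$ and labels $\y\in\Real^n$. Let $K_{ij}=k(\x_i,\x_j)$ and $(\kk_\x)_i=k(\x,\x_i)$, and let $\mathcal H$ be the RKHS of $k$. Let $J(\w)$ be the Jacobian of $f(X,\w)$. The empirical NTK is $k_0(\x,\z)=\nabla f(\x,0)^T\nabla f(\z,0)$, with matrix $K_0=J(0)J(0)^T$.

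Given $\lambda\in(0,n]$ and $\delta\in(0,1)$, we put
\[
N=\frac n\lambda,\qquad \ell=\log\frac{6nm}{\delta},\qquad
\Gamma=\begin{cases}1&\text{in the smooth case,}\\ N&\text{in the general case.}\end{cases}
\]
We measure $n\times n$ matrices in the relative norm $\norm{A}_\lambda=\norm{K_\lambda^{-1/2}AK_\lambda^{-1/2}}$, where $K_\lambda=K+\lambda I$. Note that
\begin{equation}\label{eq:crude}
\norm{A}_\lambda\le\norm{A}_F/\lambda\le N\max_{i,j}|A_{ij}| .
\end{equation}

\section{Modified Spectrum Kernels}\label{sec:msk}

In this section only, $k(\x,\z)=\sum_j\lambda_j\Phi_j(\x)\Phi_j(\z)$ is an arbitrary Mercer kernel with respect to a probability measure, and the $\x_i$ are i.i.d.\ from that measure. Let $g\ge0$ be Lipschitz with $g(0)=0$. The Modified Spectrum Kernel (MSK) of \cite{geifman} is $k_g(\x,\z)=\sum_jg(\lambda_j)\Phi_j(\x)\Phi_j(\z)$. When $k$ has infinite rank, $g(0)=0$ is necessary for $k_g$ to be a Mercer kernel. Let $\hat K$ and $\hat K_g$ be the kernel matrices of $k$ and $k_g$, divided by $n$.

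\begin{theorem}\label{thm:msk}
We have $\norm{g(\hat K)-\hat K_g}_F\to0$ almost surely, and for every $n$,
\[
\E\norm{g(\hat K)-\hat K_g}_F^2\le\frac{4\,\mathrm{Lip}(g)^2\,\E[k(\x_1,\x_1)^2]}{n}.
\]
The order $1/n$ cannot be improved.
\end{theorem}

Theorem 3.2 of \cite{geifman} gives the convergence, without a rate, for uniformly bounded $\Phi_j$. Its proof matches eigenspaces. We instead bound the error deterministically by that of the empirical covariance operator. The proof is in Appendix \ref{app:msk}.

\section{NTK Based Preconditioning at Finite Width}

We now return to networks. We state the main theorem, derive its consequences for prediction, and show that its width requirement is necessary.

\subsection{Preconditioned Gradient Descent}\label{sec:pgd}

With $\res_t=f(X,\w_t)-\y$, the PGD iteration is
\[
\w_{t+1}=\w_t-\eta J(\w_t)^TS\res_t .
\]
Its linear counterpart has residual and predictor
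\[
\bar\res_t=(I-\eta KS)^t\res_0,\qquad \bar f_t(\x)=f(\x,0)-\eta\,\kk_\x^TS\sum_{s<t}\bar\res_s .
\]
For a horizon $T\in\{1,2,\dots,\infty\}$ and a stability margin $\gamma\in(0,1]$, define
\[
\Lambda=K+(\eta TS)^{-1},\qquad R=\norm{\Lambda^{-1/2}\res_0},\qquad \mu=\eta\lambda_{\min}(KS),
\]
and $\chi=3+2/\gamma+\log(1+\min\{T,1/\mu\})$. For $T=\infty$ this means $\Lambda=K$. The notation $\tilde O$ hides powers of $\ell$ and $\chi$.

\begin{theorem}\label{thm:main}
Fix $X$, a test point $\x$, $\lambda\in(0,n]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for all $\y$, $S\succ0$, $\eta>0$, $T$ and $\gamma,\epsilon\in(0,1]$ such that $\eta\lambda_{\max}(KS)\le2-\gamma$, $\Lambda\succeq\lambda I$ and
\begin{equation}\label{eq:width}
m\ \ge\ C\chi^6\ell^2\,\frac{N(\Gamma+R^2)}{\epsilon^2}.
\end{equation}
\begin{enumerate}
\item $\norm{\Lambda^{-1/2}(\res_t-\bar\res_t)}\le\epsilon R$ for all $t\le T$.
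\item $|f(\x,\w_t)-\bar f_t(\x)|\le\epsilon R$ for all $t\le T$.
\item $\sum_{t<T}\norm{\w_{t+1}-\w_t}\le4\chi R$.
\item If $T=\infty$, then $\norm{S^{1/2}\res_t}^2\le(1-\gamma\mu/2)^t\norm{S^{1/2}\res_0}^2$ for all $t$.
\end{enumerate}
\end{theorem}

Theorem 4.1 of \cite{geifman} follows from the general case with $T=\infty$. Indeed, $\norm{\res_t-\bar\res_t}\le\norm{K}^{1/2}\epsilon R$, and $R$ is bounded in probability as $m\to\infty$. That theorem assumes $K\succ0$ and $\eta<2/(\lambda_{\min}(KS)+\lambda_{\max}(KS))$, and it shrinks the last layer so that $\res_0\approx-\y$. In its parametrization, \eqref{eq:ntk} differs by $O(1/m)$ from its limit as $m\to\infty$. Either kernel may be used in our results, as shown at the end of Appendix \ref{app:conc}.

For $T=\infty$, the preconditioner enters \eqref{eq:width} only through $\chi$. Thus even $S=K^{-1}$ needs no more width than our bound for plain GD. Since the event is uniform in $S$, the preconditioner may also depend on the initialization. The key to the theorem is the following estimate.

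\begin{theorem}\label{thm:conc}
Fix $X$, $\x$, $\lambda$ and $\delta$ as above, and let $m\ge\ell^2N$. With probability at least $1-\delta/2$,
\[
\norm{K_0-K}_\lambda\le C\ell\sqrt{N\Gamma/m}
\qquad\text{and}\qquad
\max_i|k_0(\x,\x_i)-k(\x,\x_i)|\le C\ell/\sqrt m .
\]
In particular, in the smooth case and for $\epsilon\le1$, width $m\ge C\ell^2n/(\lambda\epsilon^2)$ gives
\[
(1-\epsilon)(K+\lambda I)\preceq K_0+\lambda I\preceq(1+\epsilon)(K+\lambda I).
\]
\end{theorem}

The smooth case is the new part, and we outline its proof. Differentiating the network in a random direction expresses the NTK through a forward pass, in which each layer is conditionally an i.i.d.\ sample. The sampling error of one layer then goes through all later layers, a nonlinear map that need not preserve the order $\preceq$. We expand this map to first order. The remainder is $\tilde O(1/m)$ entrywise, which is small enough for \eqref{eq:crude}. The linear term is a sum of independent matrices whose coefficients are derivatives of a positive definite kernel. Derivatives of an RKHS function are bounded by its norm, and this reduces the matrix variance from $N^2$ to $\tilde O(N)$. Appendix \ref{app:conc} has the full proof, and Appendix \ref{app:pgd} deduces Theorem \ref{thm:main}.

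\subsection{Convergence Analysis}\label{sec:conv}

As in \cite{chizat}, the random initial function can be removed by training the \emph{centered} network $f(\cdot,\w)-f(\cdot,0)$. This amounts to replacing $\y$ by $\y+f(X,0)$, which Theorem \ref{thm:main} allows. Then $\res_0=-\y$, and for $T=\infty$ the quantity $R^2=\y^TK^{-1}\y$ is the complexity measure of \cite{arora}. If $y_i=f^*(\x_i)$ with $f^*\in\mathcal H$, then $\y\y^T\preceq\norm{f^*}_{\mathcal H}^2K$, so $R\le\norm{f^*}_{\mathcal H}$ for every $T$.

\begin{corollary}\label{cor}
In the smooth case, let $K\succeq\lambda I$, $y_i=f^*(\x_i)$, $\eta\lambda_{\max}(KS)\le2-\gamma$, $T=\infty$ and $\epsilon\le1$. Suppose that
\[
m\ge C\chi^6\ell^2\epsilon^{-2}\big(1+\norm{f^*}_{\mathcal H}^2\big)\,n/\lambda .
\]
With probability at least $1-\delta$, PGD on the centered network converges to zero loss, and its limiting prediction at $\x$ is within $\epsilon\norm{f^*}_{\mathcal H}$ of $\kk_\x^TK^{-1}\y$.
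\end{corollary}
\begin{proof}
Use parts 2--4 of Theorem \ref{thm:main} and the identity $\eta S\sum_{s\ge0}(I-\eta KS)^s=K^{-1}$.
\end{proof}

So PGD and GD reach nearly the same prediction at one explicit width. In Lemma 4.3 of \cite{geifman}, the width depends on the number of iterations.

Over a finite horizon the least eigenvalue of $K$ is not needed. Let $(\lambda_i,\vv_i)$ be the eigenpairs of $K$ in decreasing order, with $\lambda_{j+1}>0$. The MSK preconditioner of \cite{geifman} is $S=I-\sum_{i\le j}(1-\lambda_{j+1}/\lambda_i)\vv_i\vv_i^T$. With $\eta=1/\lambda_{j+1}$ we may take $\gamma=1$ and $N=\max\{1,Tn/\lambda_{j+1}\}$. Part 1 then gives
\[
\sum_{i\le j+1}(\vv_i^T\res_t)^2/\lambda_i\le2\epsilon^2R^2\qquad(1\le t\le T).
\]
Here $N$ depends only on $T$ and on the normalized eigenvalue $\lambda_{j+1}/n$ at which the flattening stops.

\subsection{A Matching Lower Bound}\label{sec:lower}

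The product $N(1+R^2)$ in \eqref{eq:width} is necessary, already for one hidden layer and one fixed activation.

\begin{theorem}\label{thm:lower}
There are an architecture in the smooth case with $L=1$, and constants $C_0,N_0$, with the following property. For all $N\ge N_0$ and $R>0$ there is a training set with $n/\lambda_{\min}(K)=N$ and $\y^TK^{-1}\y=R^2$ such that, for every
\[
m\le N(1+R^2)/(\log N)^{C_0},
\]
PGD on the centered network with $\eta S=K^{-1}$ satisfies $\norm{K^{-1/2}(\res_1-\bar\res_1)}\ge R/2$ with probability at least $1/2$.
\end{theorem}

In the example, roughly one neuron in $N$ responds to the data. These neurons must move by about $R\sqrt{N/m}$ to fit the label, which switches them off if $m$ is too small. The proof is in Appendix \ref{app:lower}. There we also show that the exponent of $n$ cannot be lowered when $\lambda$ and $R$ are constant, even for tanh.

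\section{Related Works}

Linearization of wide networks goes back to \cite{jacot,lee,chizat}, and convergence for deep smooth networks to \cite{du}. The closest quantitative result is that of Zhou et al.\ \cite{zhou26}, for $S=I$ and bounded labels. In terms of the normalized time $\bar T=n\eta T\ge1$, they bound the squared distance to kernel GD by $\tilde O(d\bar T^4/m)$ when $m\gtrsim d\bar T^4$. For the centered network, Theorem \ref{thm:main} applies with $N=\bar T$ and $R^2=O(\bar T)$. It gives $\tilde O(\bar T^3/m)$ when $m\gtrsim\bar T^2$, up to logarithms. For targets of bounded RKHS norm in the smooth case it gives $\tilde O(\bar T/m)$. The settings are not identical: they treat bounded $C^2$ activations with a symmetric initialization and use the $L^2$ norm, while our bound is at a given test point. Boix-Adser\`a and Littwin \cite{boix} found the tight output scaling for a general smooth model to follow its own linearization. That comparison does not involve the infinite-width kernel.

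Two-sided spectral approximation with $\tilde O(n/\lambda)$ features is known for random Fourier features \cite{avron}, and there are analogues for two-layer tangent kernels \cite{montanari,zandieh}. Han et al.\ \cite{han} discuss the difficulty of extending such bounds to deeper networks. For deep smooth networks, \cite{banerjee,tsipory} bound $\lambda_{\min}(K_0)$ from below at nearly linear width, in terms of a first-layer kernel. Convergence to zero loss at linear or smaller width is known under special initializations or distributional assumptions \cite{nguyen,bombari}. These results do not compare $K_0$ with $K$, so they do not identify the trajectory or the predictor.

Natural gradient and Gauss--Newton methods for two-layer networks were analyzed in \cite{zhang,cai}. After \cite{geifman}, Yang and Li \cite{yang} obtained regression rates for a different preconditioner on two-layer networks, and Jiang et al.\ \cite{jiang} studied the effect of preconditioning on spectral bias and grokking.

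Several of our tools are standard. Lemma \ref{lem:grad} is a version of the Jacobian estimates of \cite{lee,liu}, and induction on path length is used in \cite{oymak}. Lemma \ref{lem:repro} is a form of the derivative reproducing property \cite{zhou08}. Iterating the matrix Khintchine inequality is due to \cite{haagerup}. Theorem \ref{thm:msk} uses the operator framework of \cite{rosasco} and a Lipschitz estimate found in \cite{kittaneh}.

\section{Conclusion}

For smooth networks of fixed depth, width $\tilde O((1+R^2)n/\lambda)$ suffices for PGD to follow the modified kernel, and no smaller threshold holds in general. The optimality is in the worst case and at constant accuracy, so particular activations or data may need less. Our constants are not optimized in the depth. When only $\rho'$ is Lipschitz, we obtain $N(N+R^2)$ in place of $N(1+R^2)$. Closing this gap, and treating ReLU, remain open.

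\begin{thebibliography}{99}\small
\bibitem{arora} S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
\bibitem{avron} H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML, 2017.
\bibitem{banerjee} A. Banerjee, P. Cisneros-Velarde, L. Zhu, M. Belkin. Neural tangent kernel at initialization: linear width suffices. UAI, 2023.
\bibitem{boix} E. Boix-Adser\`a, E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.
\bibitem{bombari} S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.
\bibitem{cai} T. Cai et al. Gram-Gauss-Newton method: learning overparameterized neural networks for regression problems. arXiv:1905.11675.
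\bibitem{chizat} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{du} S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
\bibitem{geifman} A. Geifman, D. Barzilai, R. Basri, M. Galun. Controlling the inductive bias of wide neural networks by modifying the kernel's spectrum. TMLR, 2024. arXiv:2307.14531.
\bibitem{haagerup} U. Haagerup, G. Pisier. Bounded linear operators between $C^*$-algebras. Duke Math. J. 71, 1993.
\bibitem{han} I. Han, H. Avron, N. Shoham, C. Kim, J. Shin. Random features for the neural tangent kernel. arXiv:2104.01351.
\bibitem{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{jiang} S. Jiang, A. Voronin, E. Cyr, B. Southworth. On the convergence behavior of preconditioned gradient descent toward the rich learning regime. arXiv:2601.03162.
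\bibitem{kittaneh} F. Kittaneh. On Lipschitz functions of normal operators. Proc. Amer. Math. Soc. 94, 1985.
\bibitem{lee} J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.
\bibitem{liu} C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
\bibitem{montanari} A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. Ann. Statist. 50, 2022.
\bibitem{nguyen} Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021.
\bibitem{oymak} S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
\bibitem{price} R. Price. A useful theorem for nonlinear devices having Gaussian inputs. IRE Trans. Inform. Theory 4, 1958.
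\bibitem{rosasco} L. Rosasco, M. Belkin, E. De Vito. On learning with integral operators. JMLR 11, 2010.
\bibitem{tropp} J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 2015.
\bibitem{tsipory} M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
\bibitem{yang} Y. Yang, P. Li. Sharp generalization for nonparametric regression in interpolation space by over-parameterized neural networks trained with preconditioned gradient descent and early stopping. arXiv:2407.11353.
\bibitem{zandieh} A. Zandieh, I. Han, H. Avron, N. Shoham, C. Kim, J. Shin. Scaling neural tangent kernels via sketching and random features. NeurIPS, 2021.
\bibitem{zhang} G. Zhang, J. Martens, R. Grosse. Fast convergence of natural gradient descent for over-parameterized neural networks. NeurIPS, 2019.
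\bibitem{zhou08} D.-X. Zhou. Derivative reproducing properties for kernel methods in learning theory. J. Comput. Appl. Math. 220, 2008.
\bibitem{zhou26} J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772.
\end{thebibliography}

\appendix

\section{Convergence of PGD}\label{app:pgd}

Here we prove Theorem \ref{thm:main}, assuming Theorem \ref{thm:conc}. In Appendices \ref{app:pgd} and \ref{app:conc} we assume $m\ge\ell^2N$, which \eqref{eq:width} implies. A bound holds \emph{with high probability} (w.h.p.) if, for each fixed $\nu\ge1$, it fails with probability at most $e^{-\nu\ell}$ once its constant is chosen large enough in terms of $\nu$. This notion is preserved by union bounds over polynomially many events in $n$ and $m$, and $e^{-\ell}\le\delta/6$. Let $a=(\bar W^{(L+1)})^T\in\Real^m$.

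\begin{lemma}\label{lem:grad}
Fix an input $\x$. W.h.p., for all $\norm{\w}\le\sqrt m$ and $l\le L$,
\begin{gather*}
\norm{\g^{(l)}(\w)-\g^{(l)}(0)}\le C\norm{\w}/\sqrt m,\qquad\norm{\nabla f(\x,\w)}\le C,\\
\norm{\nabla f(\x,\w)-\nabla f(\x,0)}\le C\sqrt{\ell/m}\,\norm{\w}.
\end{gather*}
\end{lemma}
\begin{proof}
W.h.p., $\bar W^{(1)}\x$, all $\bar b^{(l)}$, and all $\bar W^{(l)}$ with $l\ge2$ have norm at most $C\sqrt m$. Put $V^{(l)}=\sigma_l\bar W^{(l)}+\alpha_lW^{(l)}$. Then $\norm{V^{(l)}}\le C\sqrt m$ for $l\ge2$, and by induction $\norm{\g^{(l)}}\le C$. Let $\Delta$ denote the change from $0$ to $\w$. We have $\Delta\g^{(0)}=0$ and
\[
\Delta\f^{(l)}=V^{(l)}\Delta\g^{(l-1)}+\alpha_lW^{(l)}\g^{(l-1)}(0)+\beta_lb^{(l)} .
\]
Induction gives $\norm{\Delta\f^{(l)}}\le C\norm{\w}$ and the first claim.

The backward pass is $q^{(L+1)}=1$, $p^{(l)}=(V^{(l+1)})^Tq^{(l+1)}/\sqrt m$ and $q^{(l)}=\rho'(\f^{(l)})\odot p^{(l)}$. All these vectors have norm at most $C$. At $\w=0$, the vector $p^{(l)}$ is the image of $a$ under a matrix that is independent of $a$ and w.h.p.\ has norm at most $C/\sqrt m$. Hence w.h.p.\ $\norm{p^{(l)}(0)}_\infty\le C\sqrt{\ell/m}$. Therefore
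\[
\norm{\Delta q^{(l)}}\le C\norm{\Delta\f^{(l)}}\,\norm{p^{(l)}(0)}_\infty+C\norm{\Delta p^{(l)}}
\le C\sqrt{\ell/m}\,\norm{\w}+C\norm{\Delta q^{(l+1)}} .
\]
The blocks of $\nabla f$ are $\alpha_lq^{(l)}(\g^{(l-1)})^T$ and $\beta_lq^{(l)}$, so the other two claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event of Theorem \ref{thm:conc} and of Lemma \ref{lem:grad} for $\x,\x_1,\dots,\x_n$. It does not depend on $\y,S,\eta,T,\gamma$ or $\epsilon$.

\emph{The kernel near initialization.} We have $K_\lambda\preceq2\Lambda$, and \eqref{eq:width} gives $4\chi R\le\sqrt m$. So on the ball $\mathcal B=\{\norm{\w}\le4\chi R\}$,
\begin{align*}
\norm{\Lambda^{-1/2}(K_0-K)\Lambda^{-1/2}}&\le\epsilon_0:=C\ell\sqrt{N\Gamma/m},\\
\norm{\Lambda^{-1/2}(J(\w)-J(0))}&\le\epsilon_1:=C\chi R\sqrt{N\ell/m}.
\end{align*}
Let $\omega=\epsilon_0+4\epsilon_1$. By \eqref{eq:width}, $\chi^2\omega\le c\epsilon$, where $c$ is as small as we wish. For any $J',J''$ in the convex hull of $J(\mathcal B)$ it follows that
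\begin{equation}\label{eq:ball}
\norm{\Lambda^{-1/2}J'}\le2,\qquad\norm{\Lambda^{-1/2}(J'J''^T-K)\Lambda^{-1/2}}\le\omega .
\end{equation}

\emph{Change of variables.} Let $J_t=J(\w_t)$, and let $\tilde J_t$ be the average of $J$ over the segment $[\w_t,\w_{t+1}]$. Then $\res_{t+1}=\res_t-\eta\tilde J_tJ_t^TS\res_t$. Define
\[
z_t=\Lambda^{-1/2}\res_t,\quad H=\eta\Lambda^{1/2}S\Lambda^{1/2},\quad M=H-I/T,\quad E_t=\Lambda^{-1/2}(\tilde J_tJ_t^T-K)\Lambda^{-1/2}.
\]
The matrix $M=\Lambda^{-1/2}(\eta KS)\Lambda^{1/2}$ is symmetric, with spectrum in $[\mu,2-\gamma]$. With $\bar z_t=\Lambda^{-1/2}\bar\res_t=(I-M)^tz_0$, we have
\begin{equation}\label{eq:duhamel}
z_t-\bar z_t=-\sum_{s<t}(I-M)^{t-1-s}E_sHz_s,\qquad
\w_{t+1}-\w_t=-(\Lambda^{-1/2}J_t)^THz_t .
\end{equation}
We claim that
\begin{equation}\label{eq:chi}
\sum_{t<T}\norm{H(I-M)^t}\le\chi .
\end{equation}
The term $I/T$ of $H$ contributes at most $1$. An eigenvalue $u\ge1$ of $M$ satisfies $u|1-u|^t\le2(1-\gamma)^t$, and these bounds sum to $2/\gamma$. An eigenvalue $u<1$ satisfies $u(1-u)^t\le1/(t+1)$. For $t\ge1/\mu$ it also satisfies $u(1-u)^t\le\mu(1-\mu)^t$, by monotonicity in $u$. These last two bounds contribute at most $2+\log(1+\min\{T,1/\mu\})$, which proves \eqref{eq:chi}.

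\emph{Parts 1 and 3.} Let $\Pi_t=\sum_{s<t}\norm{Hz_s}$. We show by induction that $\Pi_t\le2\chi R$ and $\w_0,\dots,\w_t\in\mathcal B$ for $t\le T$. This is clear for $t=0$. If it holds for some $t<T$, then $\norm{E_s}\le\omega$ for $s<t$. By \eqref{eq:duhamel} and \eqref{eq:chi},
\[
\Pi_{t+1}\le\chi R+\chi\omega\Pi_t\le2\chi R,\qquad\sum_{s\le t}\norm{\w_{s+1}-\w_s}\le2\Pi_{t+1}\le4\chi R .
\]
This completes the induction and proves part 3. The same two equations now give
\begin{equation}\label{eq:dev}
\norm{z_t-\bar z_t}\le2\chi\omega R,\qquad\sum_{t<T}\norm{H(z_t-\bar z_t)}\le2\chi^2\omega R,
\end{equation}
and part 1 follows.

\emph{Part 2.} Let $j_t$ be the average of $\nabla f(\x,\cdot)$ over $[\w_t,\w_{t+1}]$. Put $\psi_t=\Lambda^{-1/2}J_tj_t$ and $\psi=\Lambda^{-1/2}\kk_\x$. At step $t$, the increments of $f(\x,\w_t)$ and $\bar f_t(\x)$ are $-\psi_t^THz_t$ and $-\psi^TH\bar z_t$. Since $\kk_\x\kk_\x^T\preceq k(\x,\x)K$, we have $\norm{\psi}\le C$. The entrywise bound of Theorem \ref{thm:conc} gives
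\[
\norm{\Lambda^{-1/2}J(0)\nabla f(\x,0)-\psi}\le C\ell\sqrt{N/m}.
\]
With Lemma \ref{lem:grad} and \eqref{eq:ball}, this yields $\norm{\psi_t-\psi}\le C\omega$. Summing the increments and using \eqref{eq:dev}, we get $|f(\x,\w_t)-\bar f_t(\x)|\le C\chi^2\omega R\le\epsilon R$.

\emph{Part 4.} Now $H=M$. The vector $u_t=H^{1/2}z_t$ satisfies $\norm{u_t}^2=\eta\norm{S^{1/2}\res_t}^2$ and $u_{t+1}=u_t-H^{1/2}(I+E_t)H^{1/2}u_t$. Hence
\[
\norm{u_{t+1}}^2\le\norm{u_t}^2-\big[2(1-\omega)-(2-\gamma)(1+\omega)^2\big]\norm{H^{1/2}u_t}^2 .
\]
The bracket is at least $\gamma-8\omega\ge\gamma/2$, and $H\succeq\mu I$.
\end{proof}

\section{Spectral Approximation of the Deep NTK}\label{app:conc}

We prove Theorem \ref{thm:conc} using three known facts.
\begin{itemize}
\item[(F1)] \emph{Matrix Bernstein} \cite[Thm.~6.1.1]{tropp}. Let $Y_r$ be independent centered symmetric $n\times n$ matrices with $\norm{Y_r}\le b$ and $\norm{\sum_r\E Y_r^2}\le v$. Then $\Pr(\norm{\sum_rY_r}\ge t)\le2n\exp(-t^2/(2v+2bt/3))$.
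\item[(F2)] \emph{Gaussian series} \cite[Thm.~4.1.1]{tropp}. Let $M_r$ be fixed $d_1\times d_2$ matrices. Let $v$ be the larger of the norms of the block row and the block column that they form. For independent standard Gaussians $a_r$, we have $\Pr(\norm{\sum_ra_rM_r}\ge t)\le(d_1+d_2)e^{-t^2/(2v^2)}$. By integration, $\norm{\sum_ra_rM_r}$ has $L^q$ norm at most $Cv\sqrt q$ for $q\ge1+\log(d_1+d_2)$.
\item[(F3)] \emph{Gaussian interpolation} \cite{price}. Let $P,P'\succeq0$ and $Z_t\sim\mathcal N(0,(1-t)P+tP')$. If $\psi\in C^2$ and its derivatives up to order two grow polynomially, then $\frac{d}{dt}\E\psi(Z_t)=\frac12\langle P'-P,\E\nabla^2\psi(Z_t)\rangle$.
\end{itemize}

\subsection{Sampling Inside a Kernel}

We view a $2n\times2n$ matrix $\Sigma\succeq0$ as an array of $2\times2$ blocks $\Sigma_{ij}$. Superscripts index the entries of a block. Let $\mathcal P$ be the cone of positive semidefinite $4\times4$ matrices. For $\kappa:\mathcal P\to\Real$, define the $n\times n$ matrix $\kappa[\Sigma]$ by
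\[
\kappa[\Sigma]_{ij}=\kappa(\Sigma_{[ij]}),\qquad\Sigma_{[ij]}=\begin{pmatrix}\Sigma_{ii}&\Sigma_{ij}\\\Sigma_{ji}&\Sigma_{jj}\end{pmatrix}.
\]

\begin{definition}
The function $\kappa$ is \emph{positive} if $\kappa[\Sigma]$ is symmetric positive semidefinite for all $n$ and all $\Sigma\succeq0$. It is \emph{regular} if there are symmetric matrices $\nabla\kappa(P)$ such that, on each bounded subset of $\mathcal P$, both $\kappa$ and $\nabla\kappa$ are bounded and, uniformly,
\[
\kappa(P')=\kappa(P)+\langle\nabla\kappa(P),P'-P\rangle+O(\norm{P'-P}^2).
\]
\end{definition}

In this subsection $\kappa$ is positive and regular. Constants may depend on its regularity bounds and on the parameter $b$ below. The gradient is unique because $\mathcal P$ spans the symmetric matrices, and $\kappa$ is invariant under swapping the two blocks. So we can write
\[
\nabla\kappa(\Sigma_{[ij]})=\begin{pmatrix}A_{ij}&D_{ij}\\D_{ji}&A_{ji}\end{pmatrix},\qquad A_{ij}=A_{ij}^T,\quad D_{ji}=D_{ij}^T .
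\]

\begin{lemma}\label{lem:repro}
Let $\mathcal E$ be a real Hilbert space, and let $\Sigma$ be the Gram matrix of the components of $v_1,\dots,v_n\in\mathcal E^2$, where $\norm{v_j}\le b$. For all $\xi\in\Real^n$ and all $i$,
\[
\Big\lVert\sum_j\xi_jA_{ij}\Big\rVert+\Big\lVert\sum_j\xi_jD_{ij}v_j\Big\rVert_{\mathcal E^2}\le C\sqrt{\xi^T\kappa[\Sigma]\xi}.
\]
\end{lemma}
\begin{proof}
Enlarge $\mathcal E$ to contain a unit vector $e$ orthogonal to all components of the $v_j$. For $u,u'\in\mathcal E^2$, let $\Gram(u,u')\in\mathcal P$ be the Gram matrix of their four components. Then $\kappa(\Gram(u,u'))$ is a positive semidefinite kernel on $\mathcal E^2$. In its RKHS, the function
\[
\varphi(u)=\sum_j\xi_j\kappa(\Gram(u,v_j))
\]
has norm $F=\sqrt{\xi^T\kappa[\Sigma]\xi}$.

Take at most three points $u_p$ and weights $\theta_p\in[-1,1]$ with $\sum_p\theta_p=0$. For a small $t>0$, suppose that $\norm{\sum_p\theta_pu_p}\le t$ and that each $\Gram(u_p,u_q)$ is within $Ct$ of $\Sigma_{[ii]}$. We claim that
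\begin{equation}\label{eq:fd}
\Big|\sum_p\theta_p\varphi(u_p)\Big|^2\le F^2\sum_{p,q}\theta_p\theta_q\,\kappa(\Gram(u_p,u_q))\le CF^2t^2 .
\end{equation}
The first inequality is Cauchy--Schwarz in the RKHS. For the second, expand $\kappa$ at $\Sigma_{[ii]}$. The constant terms cancel, and the remainders are at most $Ct^2$. The linear term is also at most $Ct^2$, because $\sum_{p,q}\theta_p\theta_q\Gram(u_p,u_q)$ has zero diagonal blocks, and its off-diagonal blocks are the Gram matrix of $\sum_p\theta_pu_p$.

First take the points $v_i\pm\sqrt t\,(\zeta_1e,\zeta_2e)$ and $v_i$, with weights $\frac12,\frac12,-1$, where $\zeta\in\Real^2$ is a unit vector. Either perturbation changes $\Gram(v_i,v_j)$ only by adding $t\zeta\zeta^T$ to the upper left block. So
\[
\sum_p\theta_p\varphi(u_p)=t\,\zeta^T\Big(\sum_j\xi_jA_{ij}\Big)\zeta+o(t).
\]
Letting $t\to0$ in \eqref{eq:fd} gives $\norm{\sum_j\xi_jA_{ij}}\le CF$.

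Next take the points $v_i+tu$ and $v_i$, with weights $1,-1$, where $u\in\mathcal E^2$ is a unit vector. Now
\[
\varphi(v_i+tu)-\varphi(v_i)=2t\Big\langle u,\sum_j\xi_j(A_{ij}v_i+D_{ij}v_j)\Big\rangle+o(t).
\]
Hence $\norm{\sum_j\xi_j(A_{ij}v_i+D_{ij}v_j)}\le CF$. Combining this with the first bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $h=(h_1,\dots,h_n)$ be random, with $h_i\in\Real^2$ and $\E\exp(\norm{h_i}^2/b)\le2$. Let $\Sigma=\E hh^T$, and let $\hat\Sigma$ be the average of $m$ independent copies of $hh^T$. If $\norm{\kappa[\Sigma]}_\lambda\le b$, then w.h.p.
\[
\max_{i,j}\norm{\hat\Sigma_{ij}-\Sigma_{ij}}\le C\sqrt{\ell/m},\qquad\norm{\kappa[\hat\Sigma]-\kappa[\Sigma]}_\lambda\le C\ell\sqrt{N/m}.
\]
\end{lemma}
\begin{proof}
The first bound is the scalar Bernstein inequality for sub-exponential variables. Put $\Delta=\hat\Sigma-\Sigma$. By regularity,
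\[
\kappa[\hat\Sigma]-\kappa[\Sigma]=U+U^T+2V+\mathrm{Rem},\qquad U_{ij}=\langle A_{ij},\Delta_{ii}\rangle,\quad V_{ij}=\langle D_{ij},\Delta_{ij}\rangle,
\]
with $|\mathrm{Rem}_{ij}|\le C\ell/m$. Thus $\norm{\mathrm{Rem}}_\lambda\le C\ell N/m$ by \eqref{eq:crude}.

Let $\xi=K_\lambda^{-1/2}u$ for a unit vector $u$, so that $\xi^T\kappa[\Sigma]\xi\le b$. Lemma \ref{lem:repro}, with $\mathcal E=L^2$ and $v_j=h_j$, gives for every $i$
\begin{equation}\label{eq:rows}
\Big\lVert\sum_j\xi_jA_{ij}\Big\rVert\le C,\qquad\E\Big\lVert\sum_j\xi_jD_{ij}h_j\Big\rVert^2\le C .
\end{equation}
The first inequality gives $|(U\xi)_i|\le C\sqrt{\ell/m}$ for all $u$ and $i$. Hence $\norm{U}_\lambda\le C\sqrt{N\ell/m}$, and the same holds for $U^T$.

The matrix $V$ is the average of $m$ independent copies of $Y-\E Y$, where $Y_{ij}=h_i^TD_{ij}h_j$ is symmetric. Let $Y'=Y\mathbf 1\{\max_i\norm{h_i}^2\le C_1\ell\}$. The indicator vanishes with probability at most $2ne^{-C_1\ell/b}$. For large $C_1$, w.h.p.\ none of the $m$ copies is truncated. By Cauchy--Schwarz, the entries of $\E(Y-Y')$ are then at most $1/m$ in absolute value, which contributes at most $N/m$ to $\norm{V}_\lambda$.

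Put $\tilde Y=K_\lambda^{-1/2}Y'K_\lambda^{-1/2}$. By \eqref{eq:crude}, $\norm{\tilde Y}\le C\ell N$. By the second inequality in \eqref{eq:rows},
\[
u^T\E[\tilde Y^2]u\le\frac1\lambda\sum_i\E(Y'\xi)_i^2\le\frac{C_1\ell}\lambda\sum_i\E\Big\lVert\sum_j\xi_jD_{ij}h_j\Big\rVert^2\le C\ell N .
\]
Now (F1) gives $\norm{V}_\lambda\le C(\ell\sqrt{N/m}+\ell^2N/m)$ w.h.p. Since $m\ge\ell^2N$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conc}}

Steps 1--4 prove the bound on $\norm{K_0-K}_\lambda$ in the smooth case. Step 5 proves the remaining claims.

\emph{Step 1: a forward recursion.} Let $\dot\w$ be a standard Gaussian vector, independent of the network. A dot denotes the derivative at $\w=0$ in the direction $\dot\w$, so
\[
\dot\f^{(l)}=\sigma_l\bar W^{(l)}\dot\g^{(l-1)}+\alpha_l\dot W^{(l)}\g^{(l-1)}+\beta_l\dot b^{(l)},\qquad
\dot\g^{(l)}=\rho'(\f^{(l)})\odot\dot\f^{(l)}/\sqrt m,
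\]
with $\dot\g^{(0)}=0$. Let $\hat\Sigma_l$ be the Gram matrix of the $n$ pairs $(\g^{(l)}_i,\dot\g^{(l)}_i)$, where the subscript refers to $\x_i$. Put $\Psi(u,v)=(\rho(u),\rho'(u)v)^T$, and define
\begin{align*}
\mathcal A_l(\Sigma)_{ij}&=\sigma_l^2\Sigma_{ij}+\diag\big(\tau_l^2,\ \alpha_l^2\Sigma_{ij}^{11}+\beta_l^2\big),\\
\mathcal T_l(\Sigma)_{ij}&=\E\,\Psi(Z_i)\Psi(Z_j)^T,\qquad(Z_1,\dots,Z_n)\sim\mathcal N(0,\mathcal A_l(\Sigma)).
\end{align*}
Both maps preserve positive semidefiniteness and commute with $\Sigma\mapsto\Sigma_{[ij]}$. Condition on the barred and dotted arrays of the layers below $l$. The $m$ coordinates of $(\f^{(l)}_i,\dot\f^{(l)}_i)_{i\le n}$ are then independent, with law $\mathcal N(0,\mathcal A_l(\hat\Sigma_{l-1}))$. So $\hat\Sigma_l$ is an average as in Lemma \ref{lem:sample}, with $h_i=\Psi(Z_i)$ and mean $\mathcal T_l(\hat\Sigma_{l-1})$. Note that $\norm{\Psi(Z_i)}\le C(1+\norm{Z_i})$.

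On $\mathcal P$, define $\kappa_L(P)=\mathcal A_{L+1}(P)_{12}^{22}$ and $\kappa_{l-1}=\kappa_l\circ\mathcal T_l$. Each $\kappa_l$ is positive, since $\kappa_l[\Sigma]$ is a principal submatrix of $\mathcal A_{L+1}\mathcal T_L\cdots\mathcal T_{l+1}(\Sigma)$. Each $\kappa_l$ is also regular. Indeed, $\Psi$ is $C^4$ with polynomially bounded derivatives, so two applications of (F3) show that the entries of $\mathcal T_l$ are regular, and regularity passes to compositions.

Finally, $\kappa_0[\hat\Sigma_0]=K$. To see this, note that all blocks of $\hat\Sigma_0$ are diagonal. When all blocks are diagonal, the first coordinates of the $Z_i$ are independent of the second coordinates. The blocks therefore stay diagonal, and the recursion reduces to \eqref{eq:ntk}.

\emph{Step 2: the hidden layers.} We claim that w.h.p., for each $l\le L$, the entries of $\hat\Sigma_l$ are bounded by $C$ and
\begin{equation}\label{eq:layers}
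\norm{\kappa_l[\hat\Sigma_l]-K}_\lambda\le C\ell\sqrt{N/m}.
\end{equation}
This holds for $l=0$. Suppose it holds for $l-1$, and condition on the lower layers. The $h_i$ are then sub-Gaussian with a constant parameter. Moreover, $\kappa_l[\mathcal T_l(\hat\Sigma_{l-1})]=\kappa_{l-1}[\hat\Sigma_{l-1}]$ has relative norm at most $1+C\ell\sqrt{N/m}\le C$. Lemma \ref{lem:sample} and the triangle inequality give the claim for $l$.

\emph{Step 3: averaging over the direction.} Let $G_i$ be the Jacobian of $\g^{(L)}_i$ at $\w=0$, so that $\dot\g_i^{(L)}=G_i\dot\w$. Let $O\succeq0$ have entries $\alpha_{L+1}^2(\g_i^{(L)})^T\g_j^{(L)}+\beta_{L+1}^2$, and let $\bar K=\E_{\dot\w}\,\kappa_L[\hat\Sigma_L]$. Then
\begin{equation}\label{eq:last}
\bar K_{ij}=\sigma_{L+1}^2\tr(G_iG_j^T)+O_{ij},\qquad(K_0)_{ij}=\sigma_{L+1}^2\,a^TG_iG_j^Ta+O_{ij}.
\end{equation}
Let $\Xi$ and $t$ be the left and right sides of \eqref{eq:layers} for $l=L$. The linear growth of $\Psi$ gives
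\[
\E\big(\tr(\hat\Sigma_l)_{ii}\big)^2\le C+C\,\E\big(\tr(\hat\Sigma_{l-1})_{ii}\big)^2 .
\]
So the entries of $\hat\Sigma_L$ have bounded second moments, and $\E\,\Xi^2\le CN^2$ by \eqref{eq:crude}. Choose the constant in $t$ so that $\Pr(\Xi>t)\le e^{-(2\nu+2)\ell}$. Cauchy--Schwarz gives $\E[\Xi\mathbf 1_{\Xi>t}]\le Ce^{-\nu\ell}N/m$. By the inequalities of Jensen and Markov, with probability at least $1-e^{-\nu\ell}$,
\begin{equation}\label{eq:Kbar}
\norm{\bar K-K}_\lambda\le\E_{\dot\w}\,\Xi\le t+CN/m\le C\ell\sqrt{N/m}.
\end{equation}

\emph{Step 4: the output layer.} Fix hidden layers for which \eqref{eq:Kbar} holds and $\max_i\norm{G_i}\le C/\sqrt m$. The latter holds w.h.p.\ by Lemma \ref{lem:grad}. Let $U_r$ be the matrix whose $i$th row is the $r$th row of $G_i$. Put $Y_r=\sigma_{L+1}K_\lambda^{-1/2}U_r$, $Q_{rs}=Y_rY_s^T$ and $Q(a,a')=\sum_{r,s}a_ra'_sQ_{rs}$. By \eqref{eq:last},
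\[
\norm{K_0-\bar K}_\lambda=\norm{Q(a,a)-\E Q(a,a)}.
\]
We also have
\begin{equation}\label{eq:Y}
\Big\lVert\sum_rY_rY_r^T\Big\rVert\le\norm{\bar K}_\lambda\le C,\qquad
\Big\lVert\sum_rY_r^TY_r\Big\rVert\le\frac C\lambda\Big\lVert\sum_iG_i^TG_i\Big\rVert\le\frac{CN}m .
\end{equation}

Let $a'$ be an independent copy of $a$. The vectors $a^\pm=(a\pm a')/\sqrt2$ are independent standard Gaussians, and $Q(a,a)-Q(a',a')=Q(a^+,a^-)+Q(a^-,a^+)$. By Jensen's inequality, the $L^q$ norm of $\norm{K_0-\bar K}_\lambda$ is at most twice that of $\norm{Q(a,a')}$. Take $q=(\nu+3)\ell$. Apply (F2) in $a$, and then in $a'$ to the resulting block row and block column. This bounds the $L^q$ norm by $Cq$ times the largest of
\[
\Big\lVert\sum_{r,s}Q_{rs}Q_{rs}^T\Big\rVert^{1/2},\quad
\Big\lVert\sum_{r,s}Q_{rs}^TQ_{rs}\Big\rVert^{1/2},\quad
\norm{[Q_{rs}]_{r,s}},\quad\norm{[Q_{sr}]_{r,s}} .
\]
The first two equal $\norm{\sum_rY_r(\sum_sY_s^TY_s)Y_r^T}^{1/2}$, which is at most $C\sqrt{N/m}$ by \eqref{eq:Y}. After permuting indices, the block matrices $[U_rU_s^T]_{r,s}$ and $[U_sU_r^T]_{r,s}$ become $[G_iG_j^T]_{i,j}$ and $[G_jG_i^T]_{i,j}$. Each has norm at most $n\max_i\norm{G_i}^2\le Cn/m$, so the last two quantities are at most $CN/m$. Markov's inequality gives $\norm{K_0-\bar K}_\lambda\le C\ell\sqrt{N/m}$ w.h.p. Together with \eqref{eq:Kbar}, this proves the spectral bound in the smooth case.

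\emph{Step 5: entrywise bounds and the general case.} We first check that $\mathcal T_l$ is Lipschitz on bounded subsets of $\mathcal P$ in the general case too (compare \cite{du}). By mollification we may assume that $\rho$ is smooth, provided our estimates use only the bounds on $\rho(0)$, $\rho'$ and $\rho''$. For $i=1,2$, write $Z_i=(s_iu_i,v_i)$ with $\E u_i^2=1$. Since $s_i\ge\tau_l\ge1/B$, the scales $s_i$ and the covariance of $(u_1,v_1,u_2,v_2)$ are Lipschitz functions of $P$ on bounded sets. For fixed covariance, $\E\Psi(Z_1)\Psi(Z_2)^T$ is Lipschitz in the scales, by differentiation under the expectation. For fixed scales, apply (F3). The variances of $u_1$ and $u_2$ stay equal to one, so neither $\partial_{u_1}^2$ nor $\partial_{u_2}^2$ appears. All other second derivatives involve only $\rho$, $\rho'$ and $\rho''$. The diagonal blocks are the special case $Z_1=Z_2$.

Thus in both cases every $\kappa_l$ is Lipschitz on bounded sets. Now run Steps 2--4 on any two inputs, with $\lambda=2$ and the same $\ell$. Then $N=1$, and the relative norm is equivalent to the largest absolute entry. Step 2 needs only the scalar Bernstein inequality and the Lipschitz property, and Steps 3 and 4 use no further smoothness. We obtain $|k_0-k|\le C\ell/\sqrt m$ w.h.p.\ for each pair of inputs. A union bound gives the entrywise claim. By \eqref{eq:crude}, it also gives $\norm{K_0-K}_\lambda\le C\ell N/\sqrt m$, which is the spectral bound in the general case. \qed

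\medskip
\emph{Changing the reference kernel.} Let $k'$ be a positive semidefinite kernel with $|k'-k|\le C/m$ and matrix $K'$. Then $\norm{K'-K}\le C\lambda N/m$, so $K+\lambda I\preceq C(K'+\lambda I)$. Hence Theorem \ref{thm:conc} holds with $k'$ in place of $k$, and so does the proof in Appendix \ref{app:pgd}. Since \eqref{eq:ntk} is affine in $\alpha_1^2$ and the $\beta_l^2$, this covers the limiting kernel in the parametrization of \cite{geifman}.

\section{Necessity of the Width}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $d=1$, $\sigma_l=\alpha_l=1$ and $\tau_l=\beta_l=0$. Let $\rho(u)=(u-1)^6(2-u)^6$ on $\mathcal I=(1,2)$, and let $\rho=0$ elsewhere. This function is $C^5$, and $0\le\rho\le1$. Use a single input $s\in(0,1/2]$. With $u\sim\mathcal N(0,s^2)$,
\[
K=\E[\rho(u)^2+s^2\rho'(u)^2],\qquad p:=\Pr(u\in\mathcal I)\le e^{-1/(2s^2)} .
\]
Given $u\in\mathcal I$, the variable $v=(u-1)/s^2$ has density proportional to $e^{-v-s^2v^2/2}$ on $(0,s^{-2})$. This density is at most $C$, and it is at least $c$ on $(1/2,1)$. Hence $cs^{24}p\le K\le Cp$. By continuity, every large $N$ equals $1/K$ for some $s$, and then
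\[
s^{-2}\le C\log N,\qquad pN\le C(\log N)^{12}.
\]

Take the label $R\sqrt K$. Then $\res_0=-R\sqrt K$ and $\bar\res_1=0$. It suffices to show that $|\res_1-\res_0|\le|\res_0|/2$ with probability at least $1/2$. Put $\zeta=R\sqrt{N/m}$, so that $|\res_0|=\zeta K\sqrt m$. One step changes the preactivation $u_r$ and the output weight $a_r$ of neuron $r$ to
\[
u_r'=u_r+\zeta s^2a_r\rho'(u_r),\qquad a_r'=a_r+\zeta\rho(u_r).
\]
Neurons with $u_r\notin\mathcal I$ do not move. If $R\le1$, then $mp\le1/2$ for large $C_0$ and $N_0$, so with probability at least $1/2$ no neuron moves.

If $R>1$, then $\zeta^2\ge(\log N)^{C_0}/2$. We have
\[
|\res_1-\res_0|\le\frac1{\sqrt m}\sum_r\mathbf 1\{u_r\in\mathcal I\}\big(|a_r|+\zeta\,\mathbf 1\{u_r'\in\mathcal I\}\big).
\]
Let $t=(\zeta s^2)^{-1/2}\le1$. If $u_r$ and $u_r'$ both lie in $\mathcal I$, then $|a_r|\le t$ or $|\rho'(u_r)|\le t$. On $\mathcal I$ we have $\rho'(u)=6(u-1)^5(2-u)^5(3-2u)$, so the set where $|\rho'|\le t$ has length at most $Ct^{1/5}$. The conditional density of $u_r$ on $\mathcal I$ is at most $Cs^{-2}$. Therefore
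\[
\frac{\E|\res_1-\res_0|}{|\res_0|}\le pN\Big(\zeta^{-1}+Cs^{-2}(\zeta s^2)^{-1/10}\Big)\le\frac14
\]
for large $C_0$ and $N_0$. Markov's inequality completes the proof.
\end{proof}

This example makes $N$ large by making $\lambda$ small. A standard parameter count treats large $n$. Keep the same coefficients and take $\rho=\tanh$. It has nonzero normalized Hermite coefficients $c_j$ for arbitrarily large $j$. Random sign vectors give $n$ unit inputs in dimension $d=O(n^{2/j}\log n)$ with $|\x_i^T\x_{i'}|\le(2n)^{-1/j}$ for $i\ne i'$. The Hermite expansion and diagonal dominance give
\[
K\succeq c_j^2\big[(\x_i^T\x_{i'})^j\big]_{i,i'}\succeq\tfrac12c_j^2I .
\]
If $m(d+1)<n$, some residual with $R=1$ satisfies $J(0)^TS\res_0=0$. PGD then never moves, while $\bar\res_t\to0$. So a conclusion that is uniform over labels, as in Theorem \ref{thm:main}, requires $m\ge cn^{1-2/j}/\log n$.

\section{Consistency of Modified Spectrum Kernels}\label{app:msk}

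\begin{proof}[Proof of Theorem \ref{thm:msk}]
Let $\phi(\x)=(\sqrt{\lambda_j}\Phi_j(\x))_j$, a square-summable sequence. Let $Z$ be the operator into $\Real^n$ with rows $\phi(\x_i)/\sqrt n$. Put $\hat\Sigma=Z^*Z$ and $\Sigma=\E\hat\Sigma=\diag(\lambda_j)$. Let $h(t)=g(t)/t$ for $t>0$ and $h(0)=0$, so that $|h|\le\mathrm{Lip}(g)$. Since $\hat K=ZZ^*$ and $g(0)=0$,
\[
g(\hat K)=Zh(\hat\Sigma)Z^*,\qquad\hat K_g=Zh(\Sigma)Z^* .
\]
With $D=h(\hat\Sigma)-h(\Sigma)$, it follows that
\[
\norm{g(\hat K)-\hat K_g}_F^2=\tr(\hat\Sigma D\hat\Sigma D)\le\norm{\hat\Sigma D}_{HS}^2,\qquad
\hat\Sigma D=g(\hat\Sigma)-g(\Sigma)-(\hat\Sigma-\Sigma)h(\Sigma).
\]
Let $(\hat\lambda_i,\hat e_i)$ and $(\lambda_j,e_j)$ be complete orthonormal eigensystems of $\hat\Sigma$ and $\Sigma$. Then
\[
\norm{g(\hat\Sigma)-g(\Sigma)}_{HS}^2=\sum_{i,j}\big(g(\hat\lambda_i)-g(\lambda_j)\big)^2\langle\hat e_i,e_j\rangle^2\le\mathrm{Lip}(g)^2\norm{\hat\Sigma-\Sigma}_{HS}^2 .
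\]
We conclude that, for every sample,
\[
\norm{g(\hat K)-\hat K_g}_F\le2\,\mathrm{Lip}(g)\,\norm{\hat\Sigma-\Sigma}_{HS}.
\]
The operator $\hat\Sigma$ is the average of the i.i.d.\ operators $\phi(\x_i)\otimes\phi(\x_i)$, whose Hilbert--Schmidt norms are $k(\x_i,\x_i)$. Hence $\E\norm{\hat\Sigma-\Sigma}_{HS}^2\le\E[k(\x_1,\x_1)^2]/n$. Since $\E k(\x_1,\x_1)=\sum_j\lambda_j<\infty$, the strong law of large numbers in Hilbert space gives almost sure convergence.

For optimality, take $k(\x,\z)=\Phi(\x)\Phi(\z)$, where $\Phi^2$ equals $1/2$ or $3/2$ with equal probability, and take $g(t)=\min\{t,1/2\}$. The error is then $\frac12|1-\frac1n\sum_i\Phi(\x_i)^2|$, whose mean square is $1/(16n)$.
\end{proof}

\end{document}
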